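\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Generic Identification of a Functional Regression Slope When the Channels of a Wearable Device Share Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\bf
Regressions of health outcomes on accelerometer curves are often corrected for measurement error by using a second output of the same device as an instrument. This requires the instrument to be unrelated to the device error. We assume instead that activity and error are mutually uncorrelated latent processes that may enter every channel concurrently, with unknown time-varying coefficients and unknown covariance functions. Our identification results use only second moments and are generic: they hold with probability one after an arbitrarily small random perturbation of the model. In the two-channel model of Jadhav, Tekwe and Luan, the slope remains identified when the intensity error leaks into the step count with an unknown nonzero coefficient, under H\"older and relevance conditions. With $K$ channels, the slope is identified for any known number $L\le K^2-1$ of latent processes, provided $(K,L)\ne(2,3)$. For a single activity process this range is exact. We also give consistent estimators under moment and compactness or smoothness conditions.
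\end{quote}

\section*{Introduction}

Accelerometers make it possible to ask how the daily pattern of physical activity (PA) relates to outcomes such as body mass index. The usual tool is a linear model in which a scalar response depends on the true activity curve $X(\cdot)$ through a slope function $\beta(\cdot)$. The device reports a distorted version of $X$. The distortion is correlated over time, and ignoring it biases the estimate of $\beta$.

Any correction needs further information. It can come from replicates \cite{JM}, from a banded error covariance \cite{CP}, or, in finite dimensions, from non-Gaussianity \cite{BM}. It can also come from an instrument \cite{FV,Tek}. Jadhav, Tekwe and Luan \cite{JTL} take the step count $Z$ as an instrument for intensity and link the two by the concurrent model $X(t)=\theta(t)Z(t)+U(t)$. They note that one of their conditions calls for particular care: the step count must be exact and independent of the intensity error. Both curves come from one sensor, however, and a loose strap or a ride in a vehicle can disturb them together. Later methods retain the requirement that the instrument be uncorrelated with the error \cite{LS,Zoh}, including tests that tolerate weak instruments \cite{Seo}.

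This work asks whether a device can correct its own error when none of its outputs is a valid instrument. We find that the concurrent structure of \cite{JTL}, applied to the errors as well as to the activity, generically suffices. Theorem \ref{t1} treats their design with a step count contaminated by the intensity error. The two recorded curves reduce the ambiguity to two real numbers, and under regularity conditions the response then determines the slope. Theorems \ref{t2} and \ref{t3} determine how many error processes $K$ channels can tolerate. When coefficients vary over time, the cross-covariance matrix of the channels at two different times is not symmetric, so it carries $K^2$ numbers. We show that all but one of them can be spent on latent processes, except when $K=2$.

The measurement model is known in spatial statistics as a varying linear model of coregionalization \cite{Gel}. On a finite grid it is a model of independent vector analysis, whose identification conditions were found in \cite{And} for equally many sources and channels. The uniqueness theorem of \cite{Gong} allows more sources than channels, but needs at least $L$ cross-covariance matrices for each pair of data sets. Here a pair of times supplies only one. For constant coefficients, the corresponding rank-one recovery problem loses uniqueness once $L>K(K-1)/2+1$ \cite{WS}. We are not aware of an earlier publication giving the exact range below, or the two-channel result, in which the response is essential.

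\section{Methodology}

\subsection{Model}

A device records $K\ge2$ curves $\mathbf W=(W_1,\dots,W_K)^\top$ on $[0,1]$. We assume
\begin{align}
\mathbf W(t)&=\mu(t)+\sum_{l=1}^L a_l(t)S_l(t),\qquad X(t)=\sum_{l\in\mathcal J}a_{l1}(t)S_l(t),\label{m1}\\
Y&=\beta_0+\int_0^1\beta(t)X(t)\,dt+e.\label{m2}
\end{align}
The \emph{sources} $S_l$ are centered, measurable processes. They are uncorrelated with each other at all pairs of times, and with $e$. Their covariance functions $c_l$ and their \emph{loadings} $a_l:[0,1]\to\mathbb R^K$ are continuous and unknown, and $\beta\in L^2[0,1]$. The nonempty set $\mathcal J$ indexes the activity sources, so $X$ is the part of the first channel that is due to activity. The remaining sources are errors, and each may affect every channel.

We write $C_l$, $C_X$, and so on for covariance operators. The observable moments are
\begin{align}
\Sigma(s,t)&=\mathrm{cov}\{\mathbf W(s),\mathbf W(t)\}=\sum_{l=1}^L c_l(s,t)\,a_l(s)a_l(t)^\top,\label{sig}\\
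g(t)&=\mathrm{cov}\{\mathbf W(t),Y\}=\sum_{l\in\mathcal J}a_l(t)\gamma_l(t),\qquad\gamma_l=C_l(a_{l1}\beta).\label{g}
\end{align}
In particular $g_1=C_X\beta$. A \emph{competitor} is a model with the same $\Sigma$ and $g$, and its parameters carry primes. The slope is \emph{identified} in a class of models if every competitor in that class has $\beta'=\beta$.

The design of \cite{JTL} with a contaminated step count $M$ is, after centering,
\begin{equation}\label{two}
X=\theta Z+U,\qquad W=X+\widetilde U,\qquad M=Z+\rho\,\widetilde U,
\end{equation}
where $\theta(\cdot)$ and $\rho(\cdot)$ are unknown. This is \eqref{m1} with $\mathbf W=(W,M)^\top$ and sources $Z,U,\widetilde U$, whose loadings are $(\theta,1)^\top$, $(1,0)^\top$ and $(1,\rho)^\top$. The instrument condition of \cite{JTL} sets $\rho=0$. We call a model of the form \eqref{two} \emph{relevant} if $\theta$ has no zeros and $C_Z$ is injective.

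\underline{Generic Properties}: Let $\phi_j(t)=\sqrt2\sin(j\pi t)$ and $\varepsilon>0$. To \emph{perturb} a function is to add $\sum_j\xi_j\phi_j$, with $\xi_j$ uniform on $[-\varepsilon2^{-j},\varepsilon2^{-j}]$. To perturb a covariance function is to add $\sum_{j,k}\Gamma_{jk}\phi_j(s)\phi_k(t)$. Here $\Gamma_{jj}$ is uniform on $[\varepsilon2^{-j},2\varepsilon2^{-j}]$, and $\Gamma_{jk}=\Gamma_{kj}$ is uniform on $[0,\varepsilon2^{-j-k}]$ for $j<k$. All coefficients are independent. The added terms are smooth, and diagonal dominance makes the added operator positive and injective.

A property is \emph{generic} if, for every starting model and every $\varepsilon>0$, it holds with probability one after $\beta$, all coordinates of the loadings and all $c_l$ are perturbed. This is a version of prevalence \cite{HSY}. Only the true model is perturbed. Competitors need not be generic.

\subsection{Two-Step Estimation Algorithm}

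Suppose that $J=|\mathcal J|<K$ is known, and number the activity sources $1,\dots,J$. Put
\begin{equation}\label{T}
T=\max\{2L(K-1)+2,\ 4(K-1)^2+3(K-1)\}
\end{equation}
and fix \emph{anchor} times $t_1,\dots,t_{T-2}$. Let $\widehat\Sigma$ and $\widehat g$ be the sample moments from $n$ subjects.

\underline{Step 1}: Given $(s,t)$, set $t_{T-1}=s$ and $t_T=t$. Let $m(s,t)$ collect $g(t_1)$ and the matrices $\Sigma(t_i,t_j)$, $i<j$. By \eqref{sig} and \eqref{g}, $m(s,t)=\Psi(\omega,\gamma)$ for a polynomial map $\Psi$. Here $\omega$ collects $a_l^i=a_l(t_i)$ and $c_l^{ij}=c_l(t_i,t_j)$, and $\gamma=\{\gamma_l(t_1)\}_{l\le J}$. The covariance function of $X$ is
$$c_X(s,t)=\chi(\omega):=\sum_{l\le J}c_l^{T-1,T}a_{l1}^{T-1}a_{l1}^{T}.$$
Choose real $(\widehat\omega,\widehat\gamma)$, measurably, to minimize $\|\widehat m(s,t)-\Psi(\omega,\gamma)\|$ up to $n^{-1/2}$. Let $\widetilde c(s,t)$ be $\chi(\widehat\omega)$ truncated to $[-R,R]$. Let $\widehat c_X$ be a covariance function nearest to $\widetilde c$ in $L^1$ among those in the H\"older ball of order $r$ and radius $R$.

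\underline{Step 2}: For a ridge parameter $\alpha_n>0$, set $\widehat\beta=(\widehat C_X+\alpha_nI)^{-1}\widehat g_1$.

\begin{remark}\label{md}
Model \eqref{two} has $J=K$, so this algorithm does not apply to it. In that case, or any other, one may minimize $\|\widehat\Sigma-\Sigma\|_2+\|\widehat g-g\|_2$ over a compact set $\Theta$ of models. Compactness refers to the uniform norm for loadings and covariances and to the $L^2$ norm for $\beta$. We denote the resulting slope by $\widehat\beta_\Theta$.
\end{remark}

\section{Identification and Asymptotic Properties}

We begin with the two-channel design.

\begin{assumption}\label{A1}
In \eqref{two}, the functions $\theta$ and $\rho$ and the covariance functions are H\"older continuous. Moreover $\theta$ has no zeros, and $\rho(1-\theta\rho)\ne0$ almost everywhere.
\end{assumption}

\begin{assumption}\label{A2}
For some $c,\tau>0$ and all $f\in L^2$, $\langle C_Zf,f\rangle\ge c\sum_jj^{-2\tau}\langle f,\phi_j\rangle^2$.
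\end{assumption}

The last part of Assumption \ref{A1} says that no two sources affect the channels in the same proportion. Assumption \ref{A2} holds for Brownian motion and for Mat\'ern processes of any order.

\begin{theorem}\label{t1}
Fix any $\beta$ and any model \eqref{two} satisfying Assumptions \ref{A1} and \ref{A2}, and perturb only its covariance functions. The following hold with probability one.

(a) The slope is identified among all relevant models of the form \eqref{two}.

(b) If the true and competing models may have a further error source in $W$ alone, the slope of every relevant competitor belongs to the two-parameter family
\begin{equation}\label{fam}
\beta_{p,q}=\frac{p-q}{p\theta+(1-p)/\rho}\,(C_Z-qC_M)^{-1}C_Z(\theta\beta),\qquad p,q\in\mathbb R .
\end{equation}
\end{theorem}

We now turn to $K$ channels.

\begin{assumption}\label{A3}
$L\le K^2-1$ and $(K,L)\ne(2,3)$.
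\end{assumption}

\begin{theorem}\label{t2}
Under Assumption \ref{A3}, the slope and $c_X$ are generically identified among all models \eqref{m1}--\eqref{m2} with at most $L$ sources. Neither $\mathcal J$ nor its size needs to be known.
\end{theorem}

\begin{remark}\label{own}
The slope remains generically identified if up to $K$ error sources have their loadings fixed at distinct coordinate vectors and left unperturbed. Three channels can thus accommodate two activity sources, an error specific to each channel, and three errors shared by all channels.
\end{remark}

For one activity source, Assumption \ref{A3} is also necessary.

\begin{theorem}\label{t3}
Suppose that $L\ge K^2$ or $(K,L)=(2,3)$. There is a Gaussian model with $|\mathcal J|=1$ with the following property for all small $\varepsilon$. Every perturbation of it gives $(\mathbf W,Y)$ the same law as another Gaussian model with $L$ sources, one activity source, injective covariance operators and a different slope.
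\end{theorem}

Estimation needs two more conditions.

\begin{assumption}\label{A4}
The subjects are independent and identically distributed, with $\sup_tE\|\mathbf W(t)\|^4<\infty$ and $EY^4<\infty$.
\end{assumption}

\begin{assumption}\label{A5}
$J<K$, and $c_X$ lies in the H\"older ball of order $r>0$ and radius $R$.
\end{assumption}

\begin{theorem}\label{t4}
Let Assumption \ref{A4} hold.

(a) If $\Theta$ contains the true model and the slope is identified in $\Theta$, then $\|\widehat\beta_\Theta-\beta\|_2\to0$ almost surely.

(b) Under Assumption \ref{A3} there is a finite $k_0=k_0(K,L,J)$ for which the following is generic. If Assumption \ref{A5} holds, then for almost every choice of anchors, $\widetilde c(s,t)-c_X(s,t)=O_p(n^{-1/2})$ at almost every $(s,t)$, and
$$\|\widehat c_X-c_X\|_\infty=O_p(\delta_n),\qquad\delta_n=n^{-r/(2r+2k_0)}.$$
Moreover $\widehat\beta$ is consistent in $L^2$ if $\alpha_n\to0$ and $\delta_n/\alpha_n\to0$. If $\beta$ lies in the range of $C_X^\nu$ for some $0<\nu\le1$, then $\|\widehat\beta-\beta\|_2=O_p(\delta_n/\alpha_n+\alpha_n^\nu)$.
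\end{theorem}

In part (b) the rate $\delta_n$ approaches $n^{-1/2}$ as $r$ grows, and the error processes need no smoothness beyond continuous covariances. All proofs are in the Appendix.

\section{Discussion}

A valid instrument is not the only way for a device to correct its own error. If errors enter concurrently, two channels generically suffice in the design \eqref{two}, under Assumptions \ref{A1} and \ref{A2}. With one activity source, $K\ge3$ channels generically tolerate $K^2-2$ error processes and no more.

The results exchange one set of assumptions for another. The sources must be mutually uncorrelated, which an analysis with a valid instrument does not require, and their number is treated as known. A generic statement does not certify a particular parametric model. Theorem \ref{t1} excludes $\rho\equiv0$ and gives no uniformity as $\rho\to0$. Theorem \ref{t3} concerns a single activity source. We have not computed $k_0$, and we do not claim that the rates are optimal. The estimators require nonconvex optimization, and their finite-sample behavior has not been studied.

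\appendix

\section{Preliminary Results}

In this appendix all vectors are complex, $x^\perp=\{y:x^\top y=0\}$, and $[x]$ is the projective class of $x$. \emph{General} means outside a proper algebraic subset. Put $k=K-1$ and $N=K^2-1$, and let $T$ be as in \eqref{T}. For $\omega=(a_l^i,c_l^{ij})$, call the array $\{c_l^{ij}a_l^ia_l^{j\top}\}_{i<j}$ the $l$th \emph{term}. Let $\Phi(\omega)$ be the sum of the $L$ terms.

\begin{proposition}\label{P}
Let $L\le N$. There is a nonempty Zariski open set $\mathcal U$ such that the following hold whenever $\omega\in\mathcal U$ and $\Phi(\omega')=\Phi(\omega)$.

(a) If $(K,L)\ne(2,3)$, then $\omega'$ and $\omega$ have the same terms up to order. At each pair $i<j$, the $L$ matrices $c_l^{ij}a_l^ia_l^{j\top}$ are linearly independent.

(b) If $(K,L)=(2,3)$, rescale so that $a_1^i=a_2^i+a_3^i$. If the loadings of $\omega'$ are nonzero, then $[a_m'^{\,i}]=[u_ma_2^i+v_ma_3^i]$ for three distinct points $[u_m:v_m]$ that do not depend on $i$.
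\end{proposition}

These conclusions survive a change of basis at each $i$ and a rescaling of the sources. Replacing $\mathcal U$ by the union of its images, we take it to be invariant under both operations.

For $K\times N$ matrices $A=(a_l)$ and $B=(b_l)$, define the $K\times K$ matrix $F(A,B)$ by
$$x^\top F(A,B)y=\det(a_1\otimes b_1,\dots,a_N\otimes b_N,\,x\otimes y).$$
If $F\ne0$, the matrices $a_lb_l^\top$ are independent, and $xy^\top$ lies in their span exactly when $x^\top Fy=0$. Given $A_1,\dots,A_T$ with columns $a_l^i$, write $F_{ij}=F(A_i,A_j)=\pm F_{ji}^\top$.

\begin{lemma}\label{L1}
For general $A$, the matrix $F(A,B)$ is invertible for general $B$, and the rational map $B\mapsto([F(A,B)b_l])_{l\le N}$ has dense image in $\prod_l\mathbb P(a_l^\perp)$.
\end{lemma}

\textbf{Proof.} The pairs $(A,B)$ with $a_l^\top b_l=0$ for all $l$ form an irreducible variety that projects onto the space of $A$. The matrices $ab^\top$ with $a^\top b=0$ span the traceless matrices. So the $a_lb_l^\top$ form a basis of that space on a dense open subset of the variety. For general $A$, this subset meets $\prod_la_l^\perp$ in a dense open set. There $F$ is a nonzero multiple of the identity, and the map is $B\mapsto([b_l])_l$. \hfill$\square$

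\begin{lemma}\label{L2}
Let $K\ge3$. Let $x(A)$ and $y(B)$ be nonvanishing holomorphic vector functions on nonempty open sets, with $x(A)^\top F(A,B)y(B)=0$ identically. Then, for general $A$ in its domain, $x(A)$ is parallel to a column of $A$.
\end{lemma}

\textbf{Proof.} Fix a general $A$ and let $D_l=\partial x/\partial a_l$ there. Whenever $F=F(A,B)$ is invertible,
$$xy^\top=\sum_l\lambda_la_lb_l^\top,$$
with coefficients that are holomorphic near $A$. Differentiate with respect to $a_l$ and apply the functional $uv^\top\mapsto u^\top Fv$. This gives
$$D_l^\top z=\lambda_lFb_l,\qquad z=Fy\in x^\perp.$$
If $\lambda_l\lambda_m\ne0$ for some $l\ne m$, then $([Fb_l],[Fb_m])=([D_l^\top z],[D_m^\top z])$. As $[z]$ ranges over $\mathbb P(x^\perp)$, the right side stays in a variety of dimension at most $K-2$ that does not depend on $B$. By Lemma \ref{L1}, the left side ranges over a dense subset of a variety of dimension $2(K-2)>K-2$. Hence for general $B$ exactly one $\lambda_l$ is nonzero, and $[x]=[a_l]$. \hfill$\square$

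\begin{lemma}\label{L3}
Let $K\ge3$ and let $A_1,\dots,A_T$ be general. If nonzero vectors $x_i$ satisfy $x_i^\top F_{ij}x_j=0$ for all $i<j$, then there is one $l$ with $[x_i]=[a_l^i]$ for all $i$.
\end{lemma}

\textbf{Proof.} Call $i$ \emph{new} if $x_i$ is parallel to no column of $A_i$. We first show that $T_1=4k^2+2k+1$ general matrices admit no solution in which every index is new.

Suppose otherwise. The variety of such solutions then dominates the space of $(A_1,\dots,A_{T_1})$. By generic smoothness it has a local holomorphic section, so each $p_i=(A_i,[x_i])$ becomes a function of all the matrices. Work at a point near which every map $p_I=(p_i)_{i\in I}$ has constant rank. Let $E_i\subset P_i$ be the spans of the differentials of the coordinates of $A_i$ and of $p_i$, and put $P_I=\sum_{i\in I}P_i$.

We use a dimension version of the conditioning argument of \cite{RT}. For $i\notin I$ define
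$$e(i,I)=\dim(E_i\cap P_I),\qquad d(i,I)=\dim(P_I+P_i)-\dim P_I-\dim E_i.$$
Then $d(i,\emptyset)\le k$ and $d(i,I)\ge-e(i,I)$. Also $d(i,I)\ge d(i,I\cup\{j\})$, with equality exactly when $P_i$ and $P_j$ are independent modulo $P_I$. The spaces $E_i$ are independent, so $\sum_{i\notin I}e(i,I)\le k|I|$.

Let $e_h$ and $d_h$ be the averages over $|I|=h$ and $i\notin I$. For $h\le2k$ we have $e_h\le kh/(4k^2+1)$, and therefore
$$\sum_{h=0}^{2k-1}(d_h-d_{h+1}+2e_h)\le k+e_{2k}+2\sum_{h<2k}e_h\le k+\frac{4k^3}{4k^2+1}<2k.$$
Some summand is below one, and each is an average of nonnegative integers. So there are $I$ and distinct $i,j\notin I$ such that $P_i,P_j$ are independent modulo $P_I$ and $e(i,I)=e(j,I)=0$.

Restrict to the local level set of $p_I$. By the constant rank theorem, $p_i$ and $p_j$ map it onto manifolds $\mathcal P_i$ and $\mathcal P_j$. By independence, $(p_i,p_j)$ is a submersion into $\mathcal P_i\times\mathcal P_j$. Thus $x_i^\top F_{ij}x_j=0$ on an open subset of this product. Since $e(i,I)=e(j,I)=0$, both manifolds project submersively to the space of matrices. Local sections of these projections satisfy the hypothesis of Lemma \ref{L2}, which contradicts the newness of $i$.

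As $T\ge4k^2+3k$, every solution has at least $k$ indices that are not new. Lemma \ref{L1} gives $a_l^{i\top}F_{ij}a_m^j\ne0$ for $l\ne m$, so all such indices use the same column $l$. It also shows that for any $i$ and any $k$ other indices $j$, the vectors $F_{ij}a_l^j$ span $(a_l^i)^\perp$. This forces $[x_i]=[a_l^i]$ at the remaining indices. \hfill$\square$

\begin{lemma}\label{L4}
Let $K\ge2$ and $L\le N$, and let the $A_i$ and $c_l^{ij}$ be general. Define linear forms in variables $\dot a_l^i\in\mathbb C^K$ by
$$R_l^{ij}=\dot a_l^{i\top}F_{ij}a_l^j+a_l^{i\top}F_{ij}\dot a_l^j,\qquad R^{ij}=\sum_{l\le L}c_l^{ij}R_l^{ij}.$$
Then each $R^{ij}$, $i<j$, is a linear combination of the others.
\end{lemma}

\textbf{Proof.} For fixed $l$, the forms $R_l^{ij}$ define a matroid on the set $\mathcal E$ of pairs. Because the $A_i$ are general, it does not depend on $l$ and is invariant under permutations of the indices. The forms vanish when each $\dot a_l^i$ is a multiple of $a_l^i$. So its rank $n_0$ is at most $kT$, and \eqref{T} gives $|\mathcal E|>Ln_0$.

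Averaging a basis over permutations shows that $\mathrm{rank}(S)\ge n_0|S|/|\mathcal E|$ for every $S\subset\mathcal E$. By the matroid union theorem \cite{Ox}, the largest union of $L$ independent sets has size
$$\min_S\{|\mathcal E\setminus S|+L\,\mathrm{rank}(S)\}\ge Ln_0.$$
Hence there are $L$ disjoint bases. They omit some pair, and by symmetry they can be chosen to omit any prescribed pair.

Let $c_l$ be the indicator of the $l$th basis. The forms $R^{ij}$ at the other pairs then span the space generated by all the $R_l^{ij}$. This is a maximal rank condition, so it holds for general $c$. The omitted form lies in that space. \hfill$\square$

Specializing coefficients to a packing of bases is a device from rigidity theory \cite{Wh}. The next step is the tangent space argument used for tensor decompositions in \cite{CO}.

\medskip
\textbf{Proof of Proposition \ref{P}.} Take $\omega$ general, and add $N-L$ general columns at each index to form the $A_i$. By generic smoothness, the image of $d\Phi_\omega$ is the whole tangent space at $\Phi(\omega)$ to the closure of the image of $\Phi$. It therefore contains the image of $d\Phi_{\omega'}$.

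We may assume that the loadings of $\omega'$ are nonzero. Indeed, a zero loading can be replaced by any vector, without changing its term, if the coefficients involving it are set to zero.

Fix $m$ and a pair $i<j$. The derivative of $\Phi$ at $\omega'$ with respect to $c_m'^{\,ij}$ has the block $a_m'^{\,i}a_m'^{\,j\top}$ at that pair and zeros elsewhere. It equals $d\Phi_\omega(\dot\omega)$ for some $\dot\omega$. Apply to each block the functional given by the corresponding matrix $F$. We find that the forms of Lemma \ref{L4} vanish at $\dot\omega$ for all other pairs, while $R^{ij}(\dot\omega)=a_m'^{\,i\top}F_{ij}a_m'^{\,j}$. The lemma gives
\begin{equation}\label{key}
a_m'^{\,i\top}F_{ij}a_m'^{\,j}=0\qquad\text{for all $m$ and all $i<j$.}
\end{equation}

If $K\ge3$, Lemma \ref{L3} yields $\sigma(m)\le N$ with $[a_m'^{\,i}]=[a_{\sigma(m)}^i]$ for all $i$. The $N$ matrices $a_l^ia_l^{j\top}$ are independent, and $c_l^{ij}\ne0$ for $l\le L$. So $\sigma$ is a permutation of $\{1,\dots,L\}$ and the terms agree.

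If $K=2$, change bases and rescale so that the columns of every $A_i$ are $(1,1)^\top$, $(1,0)^\top$ and $(0,1)^\top$. Then \eqref{key} says that $a_m'^{\,i}a_m'^{\,j\top}$ is symmetric, so $[a_m'^{\,i}]=[w_m]$ does not depend on $i$. The blocks of $\Phi(\omega)$ span the space generated by $a_la_l^\top$, $l\le L$. Hence the $w_mw_m^\top$ are a basis of this space. For $L=3$ this proves (b). For $L\le2$ the space contains no other rank-one directions, and (a) follows as before. \hfill$\square$

\medskip
We will pass from grids to curves as follows. For distinct $t_1,\dots,t_T\in(0,1)$ the matrix $\{\phi_j(t_i)\}_{i,j\le T}$ is invertible, so the perturbed coordinates of $\omega$ have a joint density. Suppose that, for almost every grid, $\mathcal U$ meets the affine space over which these coordinates vary. Fubini's theorem then shows that, with probability one,
\begin{equation}\label{anc}
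\text{for almost all anchors and almost all $(s,t)$,}\qquad\omega\in\mathcal U.
\end{equation}
Events below that assert the existence of a solution are projections of Borel sets. They are thus universally measurable, and conditioning is legitimate.

\section{Proof of Theorem 1}

\underline{Reduction to two parameters}: By Assumption \ref{A1}, the three loadings are pairwise nonparallel at almost every time. Changes of basis and rescalings act transitively on such triples, so \eqref{anc} holds. Fix suitable anchors. Put
$$\lambda=\theta-1/\rho,\qquad\theta_p=1/\rho+p\lambda,\qquad E=\rho\widetilde U.$$
Since $(\theta,1)=(\lambda,0)+(1/\rho,1)$, Proposition \ref{P}(b) shows that any competitor has $\theta'=\theta_p$ and $1/\rho'=\theta_q$ almost everywhere, with $p\ne q$. The constants do not depend on $(s,t)$, because they are determined at $t_1$. If $\rho$ has a zero, boundedness of $\theta'$ forces $p=1$.

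The process $V=(W-M/\rho)/\lambda$ equals $Z+U/\lambda$ in the true model and $pZ'+qE'+U'/\lambda$ in the competitor. Also $M=Z+E$ in the first and $M=Z'+E'$ in the second. Equating the covariances of $(M,V)$ gives
\begin{align*}
(p-q)C_{Z'}&=C_Z-qC_M,\\
C_{U'}&=C_U+\Delta_{p,q},\qquad\Delta_{p,q}=(1-p)(1-q)\lambda C_Z\lambda+pq\,\lambda C_E\lambda .
\end{align*}
The kernel of $\Delta_{p,q}$ is H\"older continuous. Indeed $\lambda\rho=\theta\rho-1$, and the first term is absent if $\rho$ has a zero.

Let $g_M=C_Z(\theta\beta)$. Equating $\mathrm{cov}(M,Y)$ and $\mathrm{cov}(W,Y)$ in the two models gives
\begin{align}
(C_Z-qC_M)f&=g_M,\qquad f=\theta_p\beta'/(p-q),\label{e1}\\
C_U(\beta'-\beta)&=(\theta-\theta_p)g_M-\Delta_{p,q}\beta'.\label{e2}
\end{align}
By relevance, \eqref{e1} is \eqref{fam}. A further error in $W$ alone can be merged with $U$ in $\Sigma$ and does not affect \eqref{e1}. This proves (b).

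\underline{Regularity of the candidates}: Let $\mathcal Z$ be the set of $z=(p,q)$, $p\ne q$, for which $\theta_p$ is continuous without zeros, $(C_Z-qC_M)/(p-q)$ is positive and injective, and \eqref{e1} has a solution $\beta'=\beta_z\in L^2$. Neither $\mathcal Z$ nor $\beta_z$ depends on $C_U$.

The operator $C_Z-qC_M$ is positive semidefinite on a half-line $q\le q_-$ and negative semidefinite on a half-line $q\ge q_+$. Cover $\mathcal Z$ by countably many pieces, indexed by an integer $H$ and one of the four conditions
$$q\le q_--1/H,\qquad q\ge q_++1/H,\qquad q=q_-,\qquad q=q_+.$$
On each piece we also require $|p|$, $|q|$, $|p-q|^{-1}$, $\|1/\theta_p\|_\infty$ and $\|\beta_z\|_2$ to be at most $H$.

Write $\|f\|_M^2=\langle C_Mf,f\rangle$. For $z,\bar z$ in one piece, \eqref{e1} gives $(C_Z-qC_M)(f-\bar f)=(q-\bar q)C_M\bar f$. Hence
$$\|f-\bar f\|_M\le H|q-\bar q|\,\|\bar f\|_M .$$
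In the first two cases this follows from $\pm(C_Z-qC_M)\ge C_M/H$, and in the last two from injectivity.

Let $\alpha\le1/2$ be a common H\"older exponent in Assumption \ref{A1}, and let $\psi$ be $\alpha$-H\"older. The sine series of $\psi/\theta_p$ beyond its first $h$ terms has $L^2$ norm $O(h^{-\alpha})$, uniformly on the piece. Since $C_M\ge C_Z$, Assumption \ref{A2} yields
$$|\langle f-\bar f,\psi/\theta_p\rangle|\le C(h^\tau|q-\bar q|+h^{-\alpha}).$$
Optimize over $h$, and note that $\psi/\theta_p$ is Lipschitz in $p$ on the piece. It follows that $z\mapsto\langle\beta_z,\psi\rangle$ is H\"older on each piece, with an exponent $\eta=\alpha/(\tau+\alpha)$ that does not depend on $\psi$.

\underline{Excluding the false candidates}: We finish with a dimension argument of the kind used in \cite{SYC}. If $\beta_z\ne\beta$, then $|\langle\beta_z-\beta,\phi_j\rangle|\ge1/H'$ for some integers $j$ and $H'$. Fix a piece, fix $j$ and $H'$, and consider the $z$ in the piece that satisfy this inequality.

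Choose a finite set $I$ of more than $2/\eta$ indices, with $j\notin I$. Condition on all perturbation coefficients except the entries $\Gamma_{ij}=\Gamma_{ji}$, $i\in I$, of the perturbation of $C_U$. Let $C_U^0$ be $C_U$ with those entries set to zero. Pairing \eqref{e2} with $\phi_i$ gives
$$\Gamma_{ij}=\frac{\langle(\theta-\theta_p)g_M,\phi_i\rangle-\langle\beta_z,\Delta_{p,q}\phi_i\rangle-\langle\beta_z-\beta,C_U^0\phi_i\rangle}{\langle\beta_z-\beta,\phi_j\rangle},\qquad i\in I.$$
The right side is an $\eta$-H\"older function of $z$ on a subset of $\mathbb R^2$. Its image in $\mathbb R^I$ has Hausdorff dimension at most $2/\eta<|I|$, and so has probability zero. A countable union over the pieces, $j$ and $H'$ proves (a). \hfill$\square$

\section{Proof of Theorem 2}

Pad a competitor with zero sources so that it has $L$ of them. By \eqref{anc} and Proposition \ref{P}(a), its terms agree with the true ones for almost every $(s,t)$. The matching permutation is determined at the pair $(t_1,t_2)$. After relabeling, continuity gives
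$$c_l'(s,t)a_l'(s)a_l'(t)^\top=c_l(s,t)a_l(s)a_l(t)^\top\qquad\text{for all $l,s,t$.}$$
Define $\gamma_l=1_{\{l\in\mathcal J\}}C_l(a_{l1}\beta)$ and $\gamma_l'=1_{\{l\in\mathcal J'\}}C_l(a_{l1}\beta')$ for every $l$. Equality of $g$ becomes
\begin{equation}\label{gg}
\sum_la_l(\gamma_l-\gamma_l')=0.
\end{equation}

Fix one of the finitely many sets $\mathcal J'$, and condition on everything except the second coordinates $a_{l2}$. The first coordinate of \eqref{gg} is an equation for $\beta'$ that does not involve them. If it has solutions, they all give the same functions $\gamma_l'$. Indeed, the difference $u$ of two solutions satisfies $\sum_{l\in\mathcal J'}\langle C_l(a_{l1}u),a_{l1}u\rangle=0$, so each $C_l(a_{l1}u)$ vanishes.

The continuous functions $\gamma_l-\gamma_l'$ are therefore fixed under the conditioning. If one of them is nonzero at some $t\in(0,1)$, the second coordinate of \eqref{gg} holds at $t$ with probability zero. So almost surely every competitor has $\gamma_l'=\gamma_l$ for all $l$.

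Almost surely each $C_l$ is injective, each $a_{l1}$ is nonzero almost everywhere, and $\beta\ne0$. Hence $1_{\{l\in\mathcal J\}}\beta=1_{\{l\in\mathcal J'\}}\beta'$ for all $l$. This gives $\beta'=\beta$, $\mathcal J'=\mathcal J$ and $c_{X'}=c_X$. \hfill$\square$

For Remark \ref{own}, a change of basis moves up to $K$ general loadings to coordinate vectors, so \eqref{anc} still holds. The argument then gives $\gamma_l'=\gamma_l$ for every perturbed loading. Any $l\in\mathcal J$ yields $\beta'=\beta$.

\section{Proof of Theorem 3}

Let $b(s,t)=\min(s,t)-st$. Its operator $B$ maps $L^2$ bijectively onto $H^2\cap H_0^1$, with inverse $-d^2/ds^2$. Call a continuous symmetric kernel \emph{close to $b$} if its operator is $B(I+Q)$ with $\|Q\|<1/2$. Then $BQ$ is self-adjoint and $(BQ)^2=BQQ^*B\le B^2/4$. The square root is operator monotone, so $|BQ|\le B/2$. Such a kernel is thus a covariance function, and its operator is injective with the same range as $B$.

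Let $h$ and $f$ be symmetric $C^2$ kernels, with $f(s,t)=0$ for $s\in\{0,1\}$. If $h-1$ and $f$ are small in $C^2$, then $hb+f$ is close to $b$. This follows from
$$-\frac{d^2}{ds^2}\int(hb+f)u\,dt=h(s,s)u(s)-\int(h_{ss}b+2h_sb_s+f_{ss})u\,dt.$$

In the starting model take $\mathcal J=\{1\}$, $a_{11}=1$, and $c_l=b$ for all $l$. We will construct a second decomposition of $\Sigma$ with $a_1'=a_1$, with all $c_l'$ close to $b$, and with
\begin{equation}\label{ne}
(C_1'-C_1)(a_{11}\beta)\ne0.
\end{equation}
Given this, $\beta'=a_{11}^{-1}C_1'^{-1}C_1(a_{11}\beta)$ lies in $L^2$, differs from $\beta$ and reproduces $g$. If $\mathrm{var}(e)$ is large enough, a positive $\mathrm{var}(e')$ reproduces $\mathrm{var}(Y)$. The two Gaussian laws then coincide.

\underline{The case $(K,L)=(2,3)$}: Start from the loadings $(1,1)^\top,(1,0)^\top,(0,1)^\top$ and any $\beta\ne0$. After a small perturbation, rescale $S_2$ and $S_3$ by smooth factors near one so that $a_1=a_2+a_3$. For small $\eta>0$, keep $a_1$ and $a_3$ and set
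$$a_2'=a_2+\eta a_3,\quad c_1'=c_1-\frac{\eta c_2}{1-\eta},\quad c_2'=\frac{c_2}{1-\eta},\quad c_3'=c_3+\eta c_2.$$
Expansion shows that $\Sigma$ is unchanged. Condition \eqref{ne} holds because $C_2$ is injective.

\underline{The case $L\ge K^2$}: Sources beyond the first $K^2$ are the same in both decompositions. With $e_i$ the coordinate vectors, take as the first $K^2$ loadings
$$e_i\quad(i\le K),\qquad e_i+e_j\quad(i<j),\qquad te_i+e_j\quad(i<j),$$
with $a_1=e_1$. Let $G_a(s,t)$ be the $K^2\times K^2$ matrix whose $l$th column lists the independent entries of
$$a_l(s)a_l(t)^\top+a_l(t)a_l(s)^\top\quad\text{and}\quad\frac{a_l(s)a_l(t)^\top-a_l(t)a_l(s)^\top}{s-t}.$$
It satisfies $G_a(s,t)=G_a(t,s)$, extends to the diagonal, and depends continuously in $C^2$ on $a\in C^3$. For the chosen loadings it is block triangular and invertible on the whole square. For nearby smooth $a$ and $a'$, define $(c_l')=G_{a'}^{-1}G_a(c_l)$. This preserves $\Sigma$, and each $c_l'$ is close to $b$.

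It remains to arrange \eqref{ne}. In the starting model, fix distinct $s,t\in(0,1)$ and let $\Lambda$ be the matrix with $a_l(s)^\top\Lambda a_l(t)=1_{\{l=1\}}$ for $l\le K^2$. The vectors $a_m(t)$, $2\le m\le K^2$, span $\mathbb R^K$, so $\Lambda a_m(t)\ne0$ for one such $m$. Change only that loading, to $a_m+\eta v$, where $v$ is affine with $v(t)=0$ and $v(s)=\Lambda a_m(t)$. Differentiating \eqref{sig} and pairing with $\Lambda$ gives
$$\frac{d}{d\eta}c_1'(s,t)\Big|_{\eta=0}=-b(s,t)\|\Lambda a_m(t)\|^2\ne0.$$
Fix a small $\eta$ with $c_1'\ne c_1$, and choose $\beta$ satisfying \eqref{ne}. All the required properties persist under sufficiently small perturbations. \hfill$\square$

\section{Proof of Theorem 4}

For (a), the sample moments converge in $L^2$ almost surely, and $(\Sigma,g)$ is continuous on $\Theta$. Every limit point of the minimizers is therefore a competitor, and so has slope $\beta$. Compactness gives the claim.

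Part (b) needs one more lemma.

\begin{lemma}\label{L5}
Let Assumption \ref{A3} hold and let $J<K$. There are real polynomials $D$ and $Q$ with $D\circ\Psi\not\equiv0$ and $(D\circ\Psi)\chi=Q\circ\Psi$. There is also $\kappa=\kappa(K,L,J)>0$ such that generically, for almost all anchors,
$$\iint|D\{m(s,t)\}|^{-\kappa}\,ds\,dt<\infty.$$
\end{lemma}

\textbf{Proof.} Let $(\omega,\gamma)$ be general and complex. Since $J<K$, the vector $\sum_{l\le J}\gamma_la_l^1$ lies in the span of no other $J$ of the $a_l^1$. By Proposition \ref{P}(a), $\chi$ is then constant on the fiber of $\Psi$ through $(\omega,\gamma)$. The closure of the image of $(\Psi,\chi)$ thus projects generically injectively onto that of $\Psi$. In characteristic zero such a map is birational, which gives $D$ and $Q$. Taking real or imaginary parts of their coefficients makes them real.

Condition on all perturbation coefficients with an index above $T+1$. The remaining ones form a vector $\zeta$ that is uniform on a box. At a grid $\mathbf t$, the coordinates of $\omega$ are affine in $\zeta$ and those of $\gamma$ are cubic. Their homogeneous parts of degrees one and three, denoted $(\omega^0,\gamma^0)$, do not depend on the starting model or on the conditioning.

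For distinct interior times, $(\omega^0,\gamma^0)$ is surjective as $\zeta$ ranges over all real vectors. To see this, let $\phi=(\phi_1,\dots,\phi_{T+1})^\top$, and let $w\ne0$ be a combination of these functions that vanishes on the grid. Take $\beta=\phi_1$ and interpolate the desired loadings. Add multiples of $w$ to make each $\int wa_{l1}\beta$ nonzero. The vectors $\phi(t_1),\dots,\phi(t_T)$ and $\int\phi\,a_{l1}\beta$ then form a basis. So a symmetric $\Gamma$ can produce any values of $c_l^{ij}$ and $\gamma_l$.

Give $\omega$ weight one and $\gamma$ weight three, and consider the part of $D\circ\Psi$ of highest weight. By surjectivity, it is not identically zero at $(\omega^0,\gamma^0)$. Hence $D(m)$, as a polynomial in $\zeta$, has a coefficient $u(\mathbf t)$ that is a fixed nonzero trigonometric polynomial.

For a polynomial $P$ of degree at most $d$ on a box, the set where $|P|\le\eta\sup|P|$ has volume at most $C\eta^{1/d}$ \cite{CW}. Thus $E_\zeta|D(m)|^{-\kappa}\le C|u(\mathbf t)|^{-\kappa}$ for small $\kappa$. The right side is integrable in $\mathbf t$ if $\kappa$ is small enough. Fubini's theorem completes the proof. \hfill$\square$

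\medskip
\textbf{Proof of (b).} Fix anchors as in Lemma \ref{L5}, and write $D=D\{m(s,t)\}$ and $v=\widetilde c-c_X$. The fitted moments differ from $m$ by at most $\epsilon=2\|\widehat m-m\|+n^{-1/2}$. Assumption \ref{A4} gives $\sup_{s,t}E\epsilon=O(n^{-1/2})$.

Put $x=|\chi(\widehat\omega)-c_X|$. If $\epsilon\le1$, the polynomial identity of Lemma \ref{L5} at the true and fitted parameters gives $|D|x\le C\epsilon(1+x)$. Since $|v|\le\min(2R,x)$, we obtain
$$|D|\,|v|\le C\epsilon .$$
This is trivial when $\epsilon>1$. It proves the pointwise claim, and also $\iint|Dv|=O_p(n^{-1/2})$.

Let $f=\widehat c_X-c_X$ and $G=\{|D|\ge\eta\}$. Markov's inequality gives $|G^c|\le C\eta^\kappa$. From $\|f-v\|_1\le\|v\|_1$ we get
$$\|f\|_1\le2\int_G|v|+2\int_{G^c}|f|\le O_p(\eta^{-1}n^{-1/2})+C\eta^\kappa\|f\|_\infty.$$
Taylor approximation on squares of side $h\le1$ gives $\|f\|_\infty\le C(h^{-2}\|f\|_1+h^r)$. Take $\eta^\kappa$ to be a sufficiently small multiple of $h^2$. Then
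$$\|f\|_\infty=O_p(h^{-k_0}n^{-1/2}+h^r),\qquad k_0=2+2/\kappa,$$
and $h=n^{-1/(2r+2k_0)}$ gives the rate $\delta_n$.

Finally, $\widehat C_X\ge0$ and $g_1=C_X\beta$. The resolvent identity yields
$$\|\widehat\beta-\beta\|_2\le\frac{\|\widehat g_1-g_1\|_2+2\|f\|_\infty\|\beta\|_2}{\alpha_n}+\|\alpha_n(C_X+\alpha_nI)^{-1}\beta\|_2.$$
The first term is $O_p(\delta_n/\alpha_n)$. The second tends to zero because $C_X$ is generically injective. It is $O(\alpha_n^\nu)$ when $\beta$ lies in the range of $C_X^\nu$. \hfill$\square$

\end{document}
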